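# Sharp bounds on the mean posterior variance of a smoothing spline with arbitrary knots

Claude

*Autonomous unpublished manuscript*

## Abstract

Wahba (1983) conjectured that the smallest expected mean squared error of a smoothing spline of order $m$ is asymptotic to $\alpha$ times its mean posterior variance, with $\alpha\in[(1+\frac1{4m})(1-\frac1{2m}),1]$. Nychka obtained the lower end point for very smooth functions and knots with a smooth positive density. We determine, for $m\ge2$, what remains true without a density.

Let the knots be quantiles of any distribution with infinite support, and let $f\in W_2^m$ not be a polynomial of degree less than $m$ on that support. If the limit $\alpha$ exists it lies in Wahba's interval, and every point of the interval occurs. The limit need not exist. For all knots the mean posterior variance is at most $C_m\sqrt{\log n}$ times the expected mean squared error, and one fixed knot distribution attains this order along a subsequence. We also give a cross-validated risk estimate that is consistent for every knot distribution with infinite support, provided that $f$ is very smooth relative to that distribution and the errors have more than four moments.

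*Subject Classification:* Primary 62G05, Secondary 62G15, 34L20.

*Key Words and Phrases:* Smoothing spline, posterior variance, risk estimate, cross validation, singular design, regular variation.

## 1. Introduction

Suppose that
$$Y_k=f(t_k)+e_k,\qquad k=1,\dots,n.$$
The knots $t_k=t_{kn}$ lie in $[0,1]$, and the errors are independent with a common distribution of mean zero and variance $\sigma^2>0$. Fix $m\ge2$, and put $J(u,v)=\int_0^1u^{(m)}v^{(m)}dt$ and $J(u)=J(u,u)$. The smoothing spline $f_\lambda$ minimizes
$$\frac1n\sum_k[Y_k-u(t_k)]^2+\lambda J(u)$$
over $u\in W_2^m[0,1]$. Let $A(\lambda)$ be its hat matrix and $T_n(\lambda)=\frac1n\sum_k[f_\lambda(t_k)-f(t_k)]^2$ its mean squared error. Let $\lambda^o$ be any minimizer of $ET_n(\lambda)$ on $(0,\infty]$.

Under the prior of Wahba (1978), the spline is a posterior mean and its mean posterior variance (MPV) at the knots is $\frac{\sigma^2}n\operatorname{tr}A(\lambda)$. The frequency interpretation of the resulting confidence intervals (Wahba (1983), Nychka (1988)) depends on the ratio
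$$\alpha_n=\frac{ET_n(\lambda^o)}{\frac{\sigma^2}{n}\operatorname{tr}A(\lambda^o)}.$$
Wahba conjectured that, for $f\in W_2^m$, this ratio tends to a point of $[\alpha_*,1]$, where
$$\alpha_*=\Big(1+\frac1{4m}\Big)\Big(1-\frac1{2m}\Big).$$

In practice $\lambda^o$ is replaced by a minimizer $\hat\lambda$ of the generalized cross validation function $V$, and $\sigma^2$ by $\hat\sigma^2$, where
$$V(\lambda)=\frac{\frac1n\|(I-A(\lambda))Y\|^2}{[\frac1n\operatorname{tr}(I-A(\lambda))]^2},\qquad \hat\sigma^2=\frac{\|(I-A(\hat\lambda))Y\|^2}{\operatorname{tr}(I-A(\hat\lambda))}.$$
Nychka (Mimeograph 1688; 1990) proved that
$$\hat\alpha_n=\frac{ET_n(\lambda^o)}{\frac{\hat\sigma^2}{n}\operatorname{tr}A(\hat\lambda)}\xrightarrow{P}\alpha_*.\tag{1.1}$$
(We take the constant from Theorem 2.1 of the mimeograph; its introduction prints the reciprocal.) He assumed that $f\in W_2^{2m}$ satisfies the natural boundary conditions and that the knots have a positive $C^\infty$ density. The density does not appear in the limit, which suggests that it may not be needed. This paper shows how far that is true.

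Let $G$ be a distribution on $[0,1]$ with infinite support. By its quantile knots we mean $t_k=G^{-1}((k-\frac12)/n)$. Ties are allowed.

**Theorem 1.1.** *Take the quantile knots of $G$. If $f\in W_2^m$ does not agree on the support of $G$ with a polynomial of degree less than $m$, then*
$$\limsup_n\alpha_n\ge\alpha_*\qquad\text{and}\qquad\liminf_n\alpha_n\le1.$$
*Conversely, every $\alpha\in[\alpha_*,1]$ is the limit of $\alpha_n$ for some such $G$ and $f$. Limits above $1-\frac1{4m^2}$ occur only for singular $G$.*

Wahba's interval is therefore exactly the set of possible limits, and Nychka's constant is the smallest limit that any knot distribution can give.

The counterpart of Nychka's class for general $G$ is the set $\mathcal S(G)$ of all $f\in W_2^m$ such that, for some nonzero $\varphi\in L^2(G)$,
$$J(f,v)=\int\varphi v\,dG\qquad\text{for all }v\in W_2^m.\tag{1.2}$$
By the Riesz theorem, every nonzero $\varphi$ orthogonal to the polynomials of degree less than $m$ gives such an $f$. Even in this class $\alpha_n$ need not converge. The next theorem gives the exact order of the largest possible overstatement of the error.

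**Theorem 1.2.** *There is a constant $C_m$ such that, for any $n$ knots of which at least $m$ are distinct, any $f$ and any $\lambda>0$,*
$$\frac{\sigma^2}n\operatorname{tr}A(\lambda)\le C_m\sqrt{\log n}\;ET_n(\lambda).$$
*There is a distribution $G$ such that, for its quantile knots and every $f\in\mathcal S(G)$, there is a $c>0$ with*
$$\frac{\sigma^2}n\operatorname{tr}A(\lambda^o)\ge c\sqrt{\log n}\;ET_n(\lambda^o)\qquad\text{for infinitely many }n.$$

For fixed $\lambda\in(0,1]$, the trace of $A(\lambda)$ tends to a limit $D(\lambda)$ determined by $G$. We say that $G$ *has index* $\rho$ if $D(\lambda/c)/D(\lambda)\to c^\rho$ as $\lambda\to0$, for every $c>0$. Put
$$\psi(\rho)=(1-\rho)(1+\rho/2),$$
so that $\psi(0)=1$ and $\psi(\frac1{2m})=\alpha_*$.

**Theorem 1.3.** *Let the knots be the quantile knots of $G$ or a random sample from $G$. Suppose that $f\in\mathcal S(G)$, that $E|e_1|^{4+\delta}<\infty$ for some $\delta>0$, and that $\hat\lambda$ minimizes $V$ on $[n^{-1/2},\infty]$. Then $\hat\alpha_n$ converges in probability to a constant if and only if $G$ has an index $\rho$, and the limit is then $\psi(\rho)$. Whether or not $G$ has an index,*
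$$\hat T_n=\frac{\hat\sigma^2}{n}\operatorname{tr}\big[2A(\hat\lambda)^2-A(\hat\lambda)^3\big]\tag{1.3}$$
*satisfies $\hat T_n/ET_n(\lambda^o)\xrightarrow{P}1$.*

Later comparisons of posterior spread with frequentist error include Cox (1993), Shang and Cheng (2013), Szabó, van der Vaart and van Zanten (2015), and Serra and Krivobokova (2017). They work with eigenvalues of regular polynomial growth, which arbitrary knots do not provide.

Several of our tools are known.

- The spectral asymptotics for a distribution with a density part come from Birman and Solomyak (1970) and Borzov (1970). Those for self-similar distributions come from Solomyak and Verbitsky (1995) and Nazarov (2006). We include short proofs of the cases used.
- The cross validation lemma is a version of the theorem of Li (1986), proved by exploiting the ordering of the smoothers as in Kneip (1994).
- Deducing regular variation from the limit of a ratio is a Mercerian argument (Bingham, Goldie and Teugels (1987), Chapter 5).

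To our knowledge, the bounds for arbitrary knots in Theorems 1.1 and 1.2 and their sharpness are new.

Section 2 states the general theorems, Section 3 collects lemmas, and Section 4 proves the general theorems. Section 5 constructs the knot distributions and completes the proofs of Theorems 1.1–1.3.

We close this section with three comments on the hypotheses. First, let $g$ be the density of the absolutely continuous part of $G$. If $f$ is in Nychka's class and $0<\int(f^{(2m)})^2/g\,dt<\infty$, then integration by parts gives (1.2). In this case $G$ has index $\frac1{2m}$ by Lemma A.1, so (1.1) holds with no smoothness of $g$ and with any singular part.

Second, for singular $G$ the class $\mathcal S(G)$ differs from Nychka's. This is not the reason his constant fails: Theorem 2.1(a) shows that when $\rho<\frac1{2m}$, no $f$ covered by Theorem 1.1 has $\alpha_n\to\alpha_*$.

Third, our limit theorems cover random knots only when $f\in\mathcal S(G)$.

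## 2. General Theorems

Let $G_n$ be the empirical distribution of the knots, and put $d_n=\sup_t|G_n(t)-G(t)|$. The only assumption on $G$ is that its support is infinite. As in Nychka's paper, there are two cases.

**A.** Designed knots: $d_n=O(1/n)$. This includes the quantile knots.

**B.** Random knots: the knots are a sample from $G$, independent of the errors, so that $d_n=O_p(n^{-1/2})$. The expectation in $ET_n$ is conditional on the knots.

We use the following conditions where stated.

**(F1)** $E|e_1|^{4+\delta}<\infty$ for some $\delta>0$.

**(F2)** $\hat\lambda$ minimizes $V$ on $[\lambda_n,\infty]$, where $n^{2m}\lambda_n\to\infty$ and $\lambda_n=O(n^{-1/2})$.

**(F3)** $f\in\mathcal S(G)$. We write $\gamma=\int\varphi^2dG$.

Condition (F2) covers the choices of $\lambda_n$ made by Nychka.

Give $W_2^m$ the inner product $\langle u,v\rangle=\int uv\,dG+J(u,v)$, whose norm is equivalent to the usual one. The operator $Q$ defined by $\langle Qu,v\rangle=\int uv\,dG$ is compact and has infinite rank. Write its positive eigenvalues as $1/(1+\nu_j)$, where $0=\nu_1=\dots=\nu_m<\nu_{m+1}\le\cdots$. The eigenfunctions $u_j$ can be scaled to form an orthonormal basis of $L^2(G)$, and they satisfy $J(u_j,v)=\nu_j\int u_jv\,dG$.

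With $a_j=1/(1+\lambda\nu_j)$ and $\theta_j=\int fu_j\,dG$, define the following functions of $\lambda$:
$$D=\sum a_j,\qquad U=\sum a_j^2,\qquad F=\sum a_j^2(2-a_j),\qquad B=\sum(1-a_j)^2\theta_j^2.$$
Let $\underline r$ and $\overline r$ be the lower and upper limits of $r=F/D$ as $\lambda\to0$. Note that $0<r\le1$.

**Theorem 2.1.** *In Case A, let $f\in W_2^m$ not agree on the support of $G$ with a polynomial of degree less than $m$.*

*(a) $\limsup\alpha_n\ge\overline r\ge\alpha_*$. If $G$ has index $\rho$, then $\underline r=\overline r=\psi(\rho)$.*

*(b) $\liminf\alpha_n\le1$. If $G$ has index $\rho$, then $\liminf\alpha_n\le1-\rho^2$.*

*(c) Under (F3), $\liminf\alpha_n=\underline r$ and $\limsup\alpha_n=\overline r$.*

**Theorem 2.2.** *Assume (F1)–(F3), in Case A or Case B. With $A=A(\hat\lambda)$, put*
$$S_n^2=\frac1n\sum e_k^2,\qquad \hat S_n^2=\frac{\|(I-A)Y\|^2}{\operatorname{tr}(I-2A+2A^2-A^3)}.$$

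*(a) $\hat T_n/ET_n(\lambda^o)\xrightarrow{P}1$ and $\hat S_n^2-S_n^2=o_p(ET_n(\lambda^o))$.*

*(b) If $G$ has index $\rho>0$, then $\hat\alpha_n\xrightarrow{P}\psi(\rho)$.*

*(c) Suppose also that $d_n=O_p(\lambda_n)$. Then (b) holds for $\rho=0$ as well. Conversely, if $\hat\alpha_n$ converges in probability to a constant, then $G$ has an index.*

## 3. Preliminary Results

Dividing the data by $\sigma$, we may take $\sigma=1$. In this section the knots are deterministic. The letter $C$ denotes constants that do not depend on $n$ or $\lambda$. A dot denotes differentiation with respect to $x=-\log\lambda$, so that $\dot a_j=a_j(1-a_j)$.

The functions $D$, $U$ and $F$ are strictly decreasing in $\lambda$ and tend to infinity as $\lambda\to0$. The function $B$ is increasing. Since $\sum\nu_j\theta_j^2\le J(f)$,
$$B(\lambda)\le\lambda J(f).\tag{3.1}$$
Under (F3) we have $\nu_j\theta_j=\int\varphi u_j\,dG$, and hence
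$$B(\lambda)/\lambda^2=\sum a_j^2\nu_j^2\theta_j^2\ \uparrow\ \gamma\qquad\text{as }\lambda\downarrow0.\tag{3.2}$$

A subscript $n$ marks the same quantities formed with $G_n$ in place of $G$. The $a_{jn}$ are the nonzero eigenvalues of $A(\lambda)$. Thus $D_n=\operatorname{tr}A$, $U_n=\operatorname{tr}A^2$ and $F_n=\operatorname{tr}(2A^2-A^3)$, and $B_n$ is the mean squared bias. Put
$$L_n=nB_n+U_n=nET_n,\qquad M_n=L_n(\lambda^o),\qquad M(z)=\inf_\lambda\,[zB(\lambda)+U(\lambda)].$$

For a finite measure $H$ and $\nu>0$, let $N(\nu;H)$ be the largest dimension of a subspace of $W_2^m$ on which $J(u)-\nu\int u^2dH$ is negative definite. By the min-max principle, $N(\nu)=N(\nu;G)$ counts the $\nu_j<\nu$. Therefore
$$D(\lambda)=\int_0^\infty N(v/\lambda)(1+v)^{-2}dv.\tag{3.3}$$
We say that $u$ is *flat* at $s$ if $u(s)=\dots=u^{(m-1)}(s)=0$. In that case Taylor's formula gives
$$u(t)^2\le|t-s|^{2m-2}\Big(\int_s^t|u^{(m)}|\Big)^2\le|t-s|^{2m-1}\Big|\int_s^t(u^{(m)})^2\Big|.\tag{3.4}$$

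**Lemma 3.1.** *For every probability measure $H$, $N(\nu;H)\le C_m(1+\nu^{1/(2m)})$. Hence $D$ and $D_n$ are at most $C(1+\lambda^{-1/(2m)})$.*

**Proof.** The points $i/k$ together with the $k$-quantiles of $H$ number at most $2k$. The open intervals between them have length and mass at most $1/k$. If $u$ is flat at all these points, (3.4) gives $\int u^2dH\le k^{-2m}J(u)$. Thus $N(k^{2m};H)\le2mk$. The second assertion follows from (3.3). ∎

**Lemma 3.2.** *For any knots, at least $m$ of them distinct, and any $\lambda>0$,*
$$D_n\le C_mU_n\sqrt{1+\log(n/U_n)}.$$

**Proof.** At $\lambda=\infty$ we have $D_n=U_n$, so let $\lambda$ be finite. Let $R$ be the reproducing kernel for the norm
$$\|u\|_*^2=\sum_ku(t_k)^2+n\lambda J(u).$$
Then $A_{kl}=R(t_k,t_l)$, and $u(t_k)^2\le A_{kk}\|u\|_*^2$. The nonzero eigenvalues of $A$ are those of the form $\sum u(t_k)^2$ relative to $\|u\|_*^2$.

For $\eta=1,\frac12,\frac14,\dots$, let $I_\eta=\{k:\eta/2<A_{kk}\le\eta\}$, and define $h$ by $h^{2m-1}=n\lambda\eta/4$. We first show that $O(U_n)$ intervals of length $h$ cover the knots in $I_\eta$.

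Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. Put $c_0=\int(\chi^{(m)})^2$, and choose an integer $c_1$ with $c_1^{2m-1}\ge8c_0$. For $k\in I_\eta$, the function $v_k(t)=\chi((t-t_k)/(c_1h))$ satisfies
$$n\lambda J(v_k)\le\frac1{2\eta},\qquad\|v_k\|_*^2\ge\frac1{A_{kk}}\ge\frac1\eta.$$
Hence $\sum_lv_k(t_l)^2\ge\frac12\|v_k\|_*^2$.

Take a maximal set of knots in $I_\eta$ with mutual distances at least $2c_1h$, and let $q$ be its size. The corresponding $v_k$ have disjoint supports, so the last inequality holds on their span. Thus $A$ has $q$ eigenvalues that are at least $\frac12$, and $q\le4U_n$. By maximality, $I_\eta$ can be split into at most $16c_1U_n$ groups, each lying in an interval of length $h$.

Let $\Gamma$ be one group, $A_\Gamma$ the corresponding principal submatrix, and $s$ a knot of the group. For $k\in\Gamma$, consider the functional that takes $u$ to its Taylor remainder at $t_k$, expanded about $s$ to degree $m-1$. By (3.4) its squared norm is at most
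$$h^{2m-1}/(n\lambda)=\eta/4\le A_{kk}/2.$$
So each $R(\cdot,t_k)$, $k\in\Gamma$, has at least half of its squared length in the span of the representers of $u(s),\dots,u^{(m-1)}(s)$. The vectors $R(\cdot,t_k)$ have Gram matrix $A_\Gamma$, and so
$$\operatorname{tr}A_\Gamma\le2m\|A_\Gamma\|_{\rm op}.$$

The groups from all levels are disjoint, so $\sum_\Gamma\|A_\Gamma\|_{\rm op}^2\le U_n$. There are at most $1+\log_2(n/U_n)$ levels with $\eta\ge U_n/n$, and the other levels contribute at most $U_n$ to the trace. The Cauchy–Schwarz inequality now gives
$$D_n\le U_n+2m\big[16c_1U_n(1+\log_2(n/U_n))\big]^{1/2}U_n^{1/2}.\qquad∎$$

**Lemma 3.3.** *We have $\overline r\ge\alpha_*$. The function $r$ converges as $\lambda\to0$ if and only if $G$ has an index $\rho$. In that case $0\le\rho\le\frac1{2m}$, $r\to\psi(\rho)$ and $U/D\to1-\rho$.*

**Proof.** Each $x$-derivative of $a_j$ is bounded by a constant times $a_j$, so we may differentiate term by term. This gives $\dot D=D-U$ and $F=U+\dot U/2$. Hence $p=\dot D/D=1-U/D$ lies in $(0,1)$ and satisfies
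$$\dot p=2[\psi(p)-r].\tag{3.5}$$

The function $\psi$ decreases from 1 to 0 on $[0,1]$. If $r\le\psi(b)$ for all large $x$, then $\dot p$ is bounded below by a positive constant whenever $x$ is large and $p\le b-\varepsilon$. So $\liminf p\ge b$. This argument and its mirror image give
$$\psi^{-1}(\overline r)\le\liminf p\le\limsup p\le\psi^{-1}(\underline r).$$
By Lemma 3.1, $\log D\le x/(2m)+C$ for $x\ge0$, so $\liminf p\le\frac1{2m}$. Therefore $\overline r\ge\alpha_*$. If $r$ converges, then $p$ tends to some $\rho\in[0,\frac1{2m}]$, and $G$ has index $\rho$.

Conversely, if $G$ has index $\rho$, then $\int_x^{x+s}p\to\rho s$ for each $s$. Since $\dot p$ and $\ddot p$ are bounded, it follows that $p\to\rho$ and $\dot p\to0$. Then $r\to\psi(\rho)$ by (3.5). ∎

**Lemma 3.4.** *Let $f\in W_2^m$ and $d_n\to0$. For large $n$ and all $0<\lambda\le1$,*
$$|D_n-D|+|U_n-U|+|F_n-F|\le Cd_n/\lambda,\tag{3.6}$$
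$$|B_n^{1/2}-B^{1/2}|\le C(d_n\lambda^{-1/2}+d_n^{1/2}).\tag{3.7}$$
*If (F3) holds and $d_n=O(n^{-1/2})$, then also*
$$|nB_n-nB|\le C(1+n\lambda^2)^{3/4}.\tag{3.8}$$

**Proof.** Keep the inner product $\langle\cdot,\cdot\rangle$ defined by $G$. Let $Q_n$ represent the form $\int uv\,dG_n$, and put $\Delta=Q_n-Q$. Integration by parts gives
$$\langle\Delta u,v\rangle=-\int_0^1(G_n-G)(u'v+uv')\,dt.$$
Since $m\ge2$, the functionals $u(t)$ and $u'(t)$ are bounded uniformly in $t$. So $\Delta$ has trace norm at most $Cd_n$, and $\|\Delta\|\le\frac12$ for large $n$.

The numbers $\mu_{jn}=1/(1+\nu_{jn})$, padded with zeros, are the eigenvalues of $(I+\Delta)^{-1/2}Q_n(I+\Delta)^{-1/2}$. This operator is within $Cd_n$ of $Q$ in trace norm. Lidskii's inequality (Simon (2005), Chapter 1) bounds the $\ell^1$ distance between the ordered eigenvalues of two positive compact operators by the trace norm of their difference. With $\mu_j=1/(1+\nu_j)$, it gives $\sum|\mu_{jn}-\mu_j|\le Cd_n$. The map $\mu\mapsto a=\mu/[\mu+\lambda(1-\mu)]$ has Lipschitz constant $1/\lambda$ on $[0,1]$. This proves (3.6).

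Let $P=Q+\lambda(I-Q)$ and $P_n=P+\Delta$. Then $P\ge\lambda I$ and $P_n\ge\lambda(I+\Delta)\ge\frac\lambda2I$. The bias functions
$$b=\lambda P^{-1}(I-Q)f,\qquad b_n=\lambda P_n^{-1}(I-Q)f$$
satisfy $\int b^2dG=B$, $\int b_n^2dG_n=B_n$ and $P_n(b_n-b)=-\Delta b$. Consequently
$$\int(b_n-b)^2dG_n\le\langle P_n^{-1}\Delta b,\Delta b\rangle\le Cd_n^2\|b\|^2/\lambda,\qquad\Big|\int b^2dG_n-B\Big|\le Cd_n\|b\|^2.$$
It follows that
$$|B_n^{1/2}-B^{1/2}|\le C\|b\|(d_n\lambda^{-1/2}+d_n^{1/2}).$$
Since $\|b\|\le\|f\|$, we obtain (3.7).

Under (F3), $\lambda\|b\|^2\le\langle Pb,b\rangle=\lambda\int\varphi b\,dG\le\gamma\lambda^2$. The difference between $(nB_n)^{1/2}$ and $(nB)^{1/2}$ is then $O(1+(n\lambda^2)^{1/4})$. Together with $B\le\gamma\lambda^2$, this gives (3.8). ∎

From now on $f$ is as in Theorem 2.1, so that $B>0$. This is automatic under (F3). For every $\lambda$, monotonicity gives
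$$\min\{zB(\lambda),U(\lambda)\}\le M(z)\le zB(\lambda)+U(\lambda).\tag{3.9}$$
Hence $M(z)\uparrow\infty$ and $M(z)/z\downarrow0$. In particular $M(n+1)/M(n)\to1$.

**Lemma 3.5.** *Consider the two settings*

*(I) $d_n=O(1/n)$;*

*(II) $d_n=O(n^{-1/2})$ and (F3) holds.*

*In either setting $M_n\sim M(n)$, and $L_n(l_n)\sim M_n$ implies $l_n\to0$. In setting (I),*
$$nB(\lambda^o)+U(\lambda^o)\sim M(n),\qquad D_n(\lambda^o)\sim D(\lambda^o),\qquad F(\lambda^o)\sim F_n(\lambda^o)\le M_n.\tag{3.10}$$
*In setting (II), $L_n(l_n)\sim M_n$ implies $F_n(l_n)\sim M_n$.*

**Proof.** For fixed $\lambda\le1$, Lemma 3.4 gives $B_n\to B>0$ and $U_n\to U$. Thus $M_n=o(n)$, and the monotonicity of $B_n$ forces $l_n\to0$. For large $n$, both $M_n$ and $M(n)$ can be computed over $\lambda\le1$. Differentiation gives
$$\dot L_n=2\sum a_{jn}^2(1-a_{jn})(1-n\lambda\nu_{jn}\theta_{jn}^2),\tag{3.11}$$
$$L_n+\tfrac12\dot L_n=F_n+n\sum(1-a_{jn})^3\theta_{jn}^2.\tag{3.12}$$

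*Setting (I).* Since $\nu_{jn}\theta_{jn}^2\le J(f)$, (3.11) shows that $\lambda^o\ge1/(nJ(f))$. This is the argument of Hoerl and Kennard (1970). The same bound holds for the minimizers of $nB+U$. On $[1/(nJ(f)),1]$, the differences in (3.6) are bounded, and with (3.7) this gives
$$L_n^{1/2}=(nB+U)^{1/2}+O(1).$$
This proves $M_n\sim M(n)$ and the equivalences in (3.10). The inequality in (3.10) follows from (3.12), because $\dot L_n(\lambda^o)=0$.

*Setting (II).* Both $nB_n$ and $nB$ are bounded at $\lambda=n^{-1/2}$, and both $U_n$ and $U$ are decreasing. So restricting to $\lambda\ge n^{-1/2}$ changes either infimum by $O(1)$. On $[n^{-1/2},1]$ we have $\lambda^2\le B(\lambda)/B(1)$. Hence (3.6) and (3.8) give
$$L_n=nB+U+O((1+nB)^{3/4}),$$
and $M_n\sim M(n)$.

Now let $L_n(l_n)\sim M_n$. Term by term, $|\dot L_n|+|\ddot L_n|\le CL_n$. For $|s|\le1$, Taylor's formula in $x$ therefore gives
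$$M_n\le L_n(l_n)+s\dot L_n(l_n)+Cs^2L_n(l_n).$$
Taking $s$ small and of either sign shows that $\dot L_n(l_n)=o(M_n)$.

Doubling $\lambda$ changes $y=1-a_{jn}$ to $2y/(1+y)$, and $4y^2-4y^2/(1+y)^2\ge3y^3$ on $[0,1]$. So at $l_n$ the last term of (3.12) is at most
$$\tfrac13[4nB_n(l_n)-nB_n(2l_n)].$$
By (3.2) and (3.8), $nl_n^2=O(M_n)$ and $nB_n(cl_n)=\gamma c^2nl_n^2+o(M_n)$ for $c=1,2$. The displayed expression is thus $o(M_n)$, and (3.12) gives $F_n(l_n)\sim M_n$. ∎

**Lemma 3.6.** *Let $l_n>0$ be possibly random, and let $0<\varepsilon<1$.*

*(a) If $F(l_n)\le M(n)(1+o_p(1))$, then $P\{M(n)/D(l_n)\ge\overline r-\varepsilon\}\to1$ along a subsequence.*

*(b) If $F(l_n)\ge M(n)(1+o_p(1))$, then $P\{M(n)/D(l_n)\le\underline r+\varepsilon\}\to1$ along a subsequence.*

**Proof.** Take $s_i\to0$ with $r(s_i)\to\overline r$. Since $M(n)\to\infty$ and $M(n+1)/M(n)\to1$, there are $n_i$ with $M(n_i)\sim(1-\varepsilon/2)F(s_i)$. With probability tending to one, $F(l_{n_i})<F(s_i)$. On this event $l_{n_i}>s_i$, so $D(l_{n_i})<D(s_i)$. This proves (a). For (b), use $\underline r$ and $1+\varepsilon/2$, and reverse the inequalities. ∎

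**Lemma 3.7.** *Assume (F1), (F2) and setting (II). Uniformly for $\lambda\ge\lambda_n$,*
$$D_n=o(n),\qquad D_n^2/n=o(L_n),\qquad\|(I-A)Y\|^2=nS_n^2-2D_n+L_n(1+o_p(1)).\tag{3.13}$$
*Moreover, $L_n(\hat\lambda)/M_n\xrightarrow{P}1$.*

**Proof.** The first relation follows from Lemma 3.1. It implies $U_n=o(n)$, so the second follows from Lemma 3.2.

With $\mathbf f=(f(t_k))_k$, write $\|(I-A)Y\|^2=nS_n^2-2D_n+L_n+Z$, where
$$Z(\lambda)=2\mathbf f^T(I-A)^2e-e^T(2A-A^2)e+\operatorname{tr}(2A-A^2).$$
Let $s=2+\delta/2$. The inequalities of Whittle (1960) state that $E|v^Te|^s\le C\|v\|^s$ and, for symmetric $W$, that $E|e^TWe-\operatorname{tr}W|^s\le C(\operatorname{tr}W^2)^{s/2}$.

The matrices $A(\lambda)$ have common eigenvectors, and all their eigenvalues move in the same direction with $\lambda$. Apply $(y-\tilde y)^2\le|y^2-\tilde y^2|$, valid for $y,\tilde y\ge0$, to both $a_{jn}$ and $1-a_{jn}$. This yields
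$$E|Z(\lambda)|^s\le CL_n(\lambda)^{s/2},\qquad E|Z(\lambda)-Z(\tilde\lambda)|^s\le C|\tau(\lambda)-\tau(\tilde\lambda)|^{s/2},$$
where $\tau=nB_n-U_n$ is continuous and increasing.

The set $\{L_n\le y\}$ lies in the interval $\{nB_n\le y,\ U_n\le y\}$, on which $|\tau|\le y$. Since $s>2$, Kolmogorov's continuity theorem in the time variable $\tau$ gives $E\sup_{L_n\le y}|Z|\le C\sqrt y$. Summing over $y=2^kM_n$, we obtain
$$E\sup_\lambda\frac{|Z|}{L_n}\le CM_n^{-1/2}\to0.$$
This proves (3.13).

Since $S_n^2-1=O_p(n^{-1/2})$, it follows that, uniformly for $\lambda\ge\lambda_n$,
$$n[V-S_n^2]=\frac{L_n(1+o_p(1))+2D_n(S_n^2-1)-S_n^2D_n^2/n}{(1-D_n/n)^2}=L_n(1+o_p(1)).$$
Finally, $nB_n(\lambda_n)=O(1)$, so $\inf_{\lambda\ge\lambda_n}L_n=M_n+O(1)$. The last assertion follows. ∎

## 4. Proofs of Theorems 2.1 and 2.2

**Proof of Theorem 2.1.** By Lemma 3.5,
$$\alpha_n\sim M(n)/D(\lambda^o),\qquad F(\lambda^o)\le M(n)(1+o(1)).$$
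Lemmas 3.6(a) and 3.3 give part (a).

Under (F3) both settings of Lemma 3.5 apply. Then $F(\lambda^o)\sim M(n)$ and $\alpha_n\sim r(\lambda^o)$, so all limit points of $\alpha_n$ lie in $[\underline r,\overline r]$. Lemma 3.6 shows that both end points are attained. This is part (c).

For (b), let $l(z)$ be the value of $\lambda^o$ at $n=\lceil z\rceil$. By (3.10), for fixed $\omega\in(0,1)$ and $z\to\infty$,
$$M(\omega z)\le\omega zB(l(z))+U(l(z))\le(\omega+o(1))M(z)+(1-\omega)U(l(z)).\tag{4.1}$$
Suppose that $\liminf\alpha_n>\beta>1$. For large $z$, define $\kappa(z)$ by $D(\kappa(z))=M(z)/\beta$, and put
$$\Phi(z)=\frac{M(z)}{z\kappa(z)}.$$
By (3.1), $M(z)\le z\kappa(z)J(f)+M(z)/\beta$, so $\Phi$ is bounded. We will show that it also grows geometrically.

For large $z$ we have $D(l(z))\le M(z)/\beta$. Hence $l(z)\ge\kappa(z)$, and
$$U(l(z))\le U(\kappa(z))\le M(z)/\beta.\tag{4.2}$$
Fix $\omega\in(1/\beta,1)$, and let $c=\omega+(1-\omega)/\beta<1$. Choose $\omega_1\in(\omega,1)$ so close to $\omega$ that
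$$\omega_1(1-\omega_1)\ge(1-\omega)/\beta,\qquad c\,\omega_1<\omega.$$
For each $j$,
$$a_j(\lambda/\omega_1)=\frac{\omega_1a_j(\lambda)}{1-(1-\omega_1)a_j(\lambda)}\ge\omega_1a_j(\lambda)+\omega_1(1-\omega_1)a_j(\lambda)^2.$$
Dividing (4.1) by $\beta$ and using (4.2), we find for large $z$ that
$$D(\kappa(\omega z))\le\omega_1D(\kappa(z))+\omega_1(1-\omega_1)U(\kappa(z))\le D(\kappa(z)/\omega_1).$$
Thus $\kappa(\omega z)\ge\kappa(z)/\omega_1$. Also, (4.1) and (4.2) give $M(\omega z)\le(c+o(1))M(z)$. Together these imply
$$\Phi(\omega z)\le(c\,\omega_1/\omega+o(1))\,\Phi(z).$$
Since $c\,\omega_1/\omega<1$, we get $\Phi(\omega^{-k})\to\infty$, a contradiction. Hence $\liminf\alpha_n\le1$.

It remains to treat a distribution of index $\rho>0$. Suppose that $\liminf\alpha_n>\beta>1-\rho^2$. By Lemma 3.3, $U(l(z))\le vM(z)$ for large $z$, where $v=(1-\rho)/\beta<1/(1+\rho)$. Iterating (4.1) and then letting $\omega\uparrow1$ gives
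$$\liminf_{z\to\infty}\frac{\log M(z)}{\log z}\ge1-v>\frac\rho{1+\rho}.$$
But (3.1) and (3.9), with $\lambda=z^{-1/(1+\rho)}$, give $M(z)\le z^{\rho/(1+\rho)+o(1)}$. This is again a contradiction. ∎

**Proof of Theorem 2.2.** The conclusions for setting (II) hold for every deterministic array with $d_n\le Cn^{-1/2}$, and therefore uniformly over such arrays. By conditioning on the knots, they hold in probability in Case B.

Lemmas 3.5 and 3.7 give
$$\hat\lambda\xrightarrow{P}0,\qquad F_n(\hat\lambda)/M_n\xrightarrow{P}1,\qquad\hat\sigma^2\xrightarrow{P}1.\tag{4.3}$$
This proves the consistency of $\hat T_n$. By (3.13), with all terms evaluated at $\hat\lambda$,
$$\hat S_n^2-S_n^2=\frac{2D_n(S_n^2-1)+L_n(1+o_p(1))-S_n^2F_n}{n-2D_n+F_n}=o_p(M_n/n).$$
This completes (a).

Whenever $d_n/\hat\lambda=O_p(1)$, relations (3.6) and (4.3) imply
$$\frac{F(\hat\lambda)}{M(n)}\xrightarrow{P}1,\qquad\hat\alpha_n=\frac{M(n)}{D(\hat\lambda)}(1+o_p(1))=r(\hat\lambda)(1+o_p(1)).\tag{4.4}$$

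Suppose that $G$ has index $\rho>0$. By Lemmas 3.3 and 3.4,
$$M_n\le L_n(n^{-1/2})=U(n^{-1/2})+O_p(1),\qquad F_n(n^{-1/2})=(1+\rho/2+o_p(1))\,U(n^{-1/2}).$$
Since $F_n$ is decreasing, (4.3) forces $P\{\hat\lambda>n^{-1/2}\}\to1$. So (4.4) applies, and Lemma 3.3 gives (b).

Under the hypothesis of (c), (4.4) holds for every $G$, which covers $\rho=0$. If $\hat\alpha_n\xrightarrow{P}\alpha$, then Lemma 3.6 gives $\overline r\le\alpha\le\underline r$. Thus $r$ converges, and $G$ has an index by Lemma 3.3. ∎

## 5. Knot distributions attaining the bounds

**Theorem 5.1.** *For every $\rho\in[0,\frac1{2m}]$ there is a distribution with infinite support and index $\rho$. If $\rho>0$, it can be taken continuous and strictly increasing.*

**Theorem 5.2.** *There is a distribution $G$ with the following property. For every $f\in\mathcal S(G)$ there are $n_i\to\infty$ and $C<\infty$ such that, in Case A, $\alpha_{n_i}\le C/\sqrt{\log n_i}$. Under (F1), (F2) and $d_n=O_p(\lambda_n)$, the same bound holds for $\hat\alpha_{n_i}$ with probability tending to one, in Case A or Case B.*

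The first construction uses a standard bracketing lemma.

**Lemma 5.1.** *Let $H_1,\dots,H_k$ be probability measures on $[0,1]$. Form $H$ by placing an affine copy of $H_i$, with weight $w_i$, on an interval of length $\ell_i$, where the intervals have disjoint interiors. Then*
$$0\le\sum_iN(w_i\ell_i^{2m-1}\nu;H_i)-N(\nu;H)\le2mk.$$

**Proof.** After rescaling, the part of the form belonging to the $i$th interval is a positive multiple of $J(u)-w_i\ell_i^{2m-1}\nu\int u^2dH_i$. Restriction to the intervals maps a negative subspace for $H$ injectively to a negative subspace for the direct sum of these forms. This gives the left inequality. Functions that are flat at both ends of their interval extend by zero, and flatness costs at most $2m$ dimensions per interval. This gives the right inequality. ∎

**Proof of Theorem 5.1.** For $\rho=\frac1{2m}$, take the uniform distribution and use Lemma A.1.

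For $\rho=0$, put mass $2^{-j}$ at $2^{1-j}$ for each $j\ge1$. This distribution consists of an atom at 1 and a copy of itself on $[0,\frac12]$, each with weight $\frac12$. Lemma 5.1 gives $N(\nu)\le N(2^{-2m}\nu)+1$, so $D(\lambda)\le D(2^{2m}\lambda)+1$ by (3.3). Since $D$ is monotone and unbounded, the index is zero.

Now let $0<\rho<\frac1{2m}$. Choose $s\in(0,1)$ with $\log s/\log(1-s)$ irrational, and put $\kappa_1=s^{1/\rho}$ and $\kappa_2=(1-s)^{1/\rho}$. The function
$$\kappa_1\ell^{1-2m}+\kappa_2(1-\ell)^{1-2m}$$
is less than 1 at $\ell=s$ and tends to infinity as $\ell\to0$. Choose $\ell$ at which it equals 1, and call the two summands $w_1$ and $w_2$.

Let $G$ be the self-similar distribution consisting of copies of itself on $[0,\ell]$ and $[\ell,1]$, with weights $w_1$ and $w_2$. It is continuous and strictly increasing. Lemma 5.1 gives
$$0\le N(\kappa_1\nu)+N(\kappa_2\nu)-N(\nu)\le4m.\tag{5.1}$$
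Put $Z(x)=e^{-\rho x}N(e^x)$ for $x\ge0$, and $Z(x)=0$ for $x<0$. Then
$$Z(x)-sZ(x+\log\kappa_1)-(1-s)Z(x+\log\kappa_2)$$
is piecewise continuous and $O(e^{-\rho x})$, hence directly Riemann integrable. The two shifts are incommensurable, so the key renewal theorem (Feller (1971), Section XI.1) shows that $Z$ has a finite limit.

To see that the limit is positive, put $\tilde N=N-4m$. By (5.1), $\tilde N(\nu)\ge\tilde N(\kappa_1\nu)+\tilde N(\kappa_2\nu)$. Since $N\to\infty$, we have $\tilde N(\nu)\ge c\nu^\rho$ on some interval $[\nu_0,\nu_0/\min(\kappa_1,\kappa_2)]$, with $c>0$. Because $\kappa_1^\rho+\kappa_2^\rho=1$, induction extends this bound to all $\nu\ge\nu_0$.

Thus $\nu^{-\rho}N(\nu)$ has a positive finite limit. By (3.3) and dominated convergence, so does $\lambda^\rho D(\lambda)$. ∎

**Proof of Theorem 5.2.** We arrange for many eigenvalues to have the same order of magnitude. Put
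$$q_i=(5m)^i,\qquad k_1=1,\qquad k_{i+1}=k_i(q_i+1),\qquad\varepsilon_i=2^{-4mq_i}.$$
Induction gives $k_i\le2^{q_i}$. Let $H_i$ place mass $s^{1-2m}$ at each point
$$\frac l{k_i}+s,\qquad0\le l<k_i,\qquad s=\frac{2^{-j}}{k_i},\quad1\le j\le q_i.$$
The measures $H_1,\dots,H_{i-1}$ have fewer than $k_i$ atoms in all. The mass of $\varepsilon_iH_i$ is at most $2^{1-q_i}$, so the mass of $\sum_{i'>i}\varepsilon_{i'}H_{i'}$ is at most $\varepsilon_i$. Define
$$G=\sum_i\eta_iH_i,$$
where $\eta_i$ is $\varepsilon_i$ times the constant that makes $G$ a probability measure. We estimate $D$ and $F$ at $\xi_i=\eta_i\sqrt{q_i}$, which tends to zero.

*Lower bound for $D$.* To the atom $t=l/k_i+s$ of $H_i$ attach the function $\chi(4(\cdot-t)/s)$, with $\chi$ and $c_0$ as in Lemma 3.2. These $k_iq_i$ functions have disjoint supports. With $c_2=4^{2m-1}c_0$, every $u$ in their span satisfies
$$J(u)=c_2\int u^2dH_i\le\frac{c_2}{\eta_i}\int u^2dG.$$
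So $\nu_j\le c_2/\eta_i$ for $j\le k_iq_i$. Therefore
$$D(\xi_i)\ge\frac{k_iq_i}{1+c_2\sqrt{q_i}},\qquad U(\eta_i)\ge\frac{k_iq_i}{(1+c_2)^2}.\tag{5.2}$$

*Upper bound for $F$.* Let $W_0$ consist of the functions that vanish at the atoms of $H_1,\dots,H_{i-1}$ and are flat at $l/k_i$ for $0\le l<k_i$. Its codimension is at most $(m+1)k_i$.

Take $u\in W_0$, fix $l$, and write $v(t)=|u^{(m)}(l/k_i+t)|$. By (3.4), the identity $s^{-1}=2\int_s^{2s}t^{-2}dt$, and Hardy's inequality,
$$\sum_ss^{1-2m}u(l/k_i+s)^2\le\sum_s\frac1s\Big(\int_0^sv\Big)^2\le2\int_0^{1/k_i}\Big(\frac1t\int_0^tv\Big)^2dt\le8\int_0^{1/k_i}v^2.$$
Also $u^2\le J(u)$ everywhere, and the stages after the $i$th have total mass at most $\eta_i$. Hence $\int u^2dG\le9\eta_iJ(u)$ on $W_0$. By (3.4), the trace of this form relative to $J$ on $W_0$ is
$$\int\sup\{u(t)^2:u\in W_0,\ J(u)\le1\}\,dG(t)\le\eta_i(k_iq_i+1).$$
By the min-max principle, the numbers $1/\nu_j$ with $j>(m+1)k_i$ are each at most $9\eta_i$ and have sum at most $2\eta_ik_iq_i$. Since $a_j\le1/(\lambda\nu_j)$,
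$$F(\xi_i)\le2U(\xi_i)\le2\Big[(m+1)k_i+\frac{18\eta_i^2k_iq_i}{\xi_i^2}\Big]=2(m+19)k_i.\tag{5.3}$$

*Choice of sample sizes.* Let $f\in\mathcal S(G)$, and choose $n_i$ with $M(n_i)\sim2F(\xi_i)$. By (5.2) and (5.3), $M(n_i)<U(\eta_i)$ for large $i$. Then (3.9) and (3.2) give
$$n_iB(1)\eta_i^2\le n_iB(\eta_i)\le M(n_i)=O(k_i).$$
Therefore $\log n_i=O(q_i)$.

In Case A, Lemma 3.5 gives $F(\lambda^o)\sim M(n_i)\sim2F(\xi_i)$. So $\lambda^o<\xi_i$ for large $i$, and
$$\alpha_{n_i}\sim\frac{M(n_i)}{D(\lambda^o)}\le\frac{M(n_i)}{D(\xi_i)}=O(q_i^{-1/2})=O\big((\log n_i)^{-1/2}\big).$$
The same argument, with (4.4) in place of Lemma 3.5, applies to $\hat\alpha_{n_i}$. ∎

**Proofs of Theorems 1.1–1.3.** The two inequalities of Theorem 1.1 are contained in Theorem 2.1. The function $\psi$ maps $[0,\frac1{2m}]$ onto $[\alpha_*,1]$, so Theorem 5.1 and Theorem 2.1(a), (c) supply every limit in that interval. If $G$ is not singular, Lemma A.1 and Theorem 2.1(b) show that a limit cannot exceed $1-\frac1{4m^2}$.

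The upper bound of Theorem 1.2 follows from Lemma 3.2 and $ET_n\ge\sigma^2U_n/n$. The lower bound is Theorem 5.2.

Theorem 1.3 is Theorem 2.2 with $\lambda_n=n^{-1/2}$. ∎

## Appendix

The following is the classical spectral formula credited in Section 1.

**Lemma A.1.** *If $g$ is the density of the absolutely continuous part of $G$, then*
$$\nu^{-1/(2m)}N(\nu)\to\frac1\pi\int_0^1g^{1/(2m)}dt.$$
*In particular, every $G$ that is not singular has index $\frac1{2m}$.*

**Proof.** Let $\underline w(H)$ and $\overline w(H)$ be the lower and upper limits of $\nu^{-1/(2m)}N(\nu;H)$. Both are monotone in $H$. By Lemma 3.1 and scaling, $\overline w(H)\le C_mH([0,1])^{1/(2m)}$. Splitting $J$ as $(1-\varepsilon)J+\varepsilon J$ gives
$$N(\nu;H_1+H_2)\le N(\nu/(1-\varepsilon);H_1)+N(\nu/\varepsilon;H_2).$$
It follows that $\underline w$ and $\overline w$ are continuous in total variation, and that they do not change when a measure with $\overline w=0$ is added.

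For Lebesgue measure both limits equal $1/\pi$, because the periodic functions have codimension $m$ and eigenvalues $(2\pi k)^{2m}$, $k\in\mathbb Z$. Lemma 5.1 gives the formula for step densities, and continuity extends it to all densities.

A singular measure is within $\varepsilon$, in total variation, of its restriction to finitely many disjoint intervals of total length at most $\varepsilon$. For this restriction, Lemmas 5.1 and 3.1 and Hölder's inequality give $\overline w\le C\varepsilon^{1-1/(2m)}$. Hence $\overline w=0$ for singular measures, which proves the formula. The statement about the index follows from (3.3). ∎

## References

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation.* Cambridge University Press.

Birman, M. Sh. and Solomyak, M. Z. (1970). Asymptotic behavior of the spectrum of weakly polar integral operators. *Math. USSR Izv.* 4, 1151–1168.

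Borzov, V. V. (1970). Quantitative characteristics of singular measures. *Problems of Mathematical Physics* 4, 42–47 (in Russian).

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* 21, 903–923.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Hoerl, A. E. and Kennard, R. W. (1970). Ridge regression: biased estimation for nonorthogonal problems. *Technometrics* 12, 55–67.

Kneip, A. (1994). Ordered linear smoothers. *Ann. Statist.* 22, 835–866.

Li, K.-C. (1986). Asymptotic optimality of $C_L$ and generalized cross-validation in ridge regression with application to spline smoothing. *Ann. Statist.* 14, 1101–1112.

Nazarov, A. I. (2006). Logarithmic $L_2$-small ball asymptotics with respect to a self-similar measure for some Gaussian processes. *J. Math. Sci.* 133, 1314–1327.

Nychka, D. (Mimeograph 1688). The mean posterior variance of a smoothing spline and a consistent estimate of the mean squared error. Institute of Statistics Mimeograph Series, North Carolina State University.

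Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. *J. Amer. Statist. Assoc.* 83, 1134–1143.

Nychka, D. (1990). The average posterior variance of a smoothing spline and a consistent estimate of the average squared error. *Ann. Statist.* 18, 415–428.

Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. *Bayesian Anal.* 12, 219–238.

Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. *Ann. Statist.* 41, 2608–2638.

Simon, B. (2005). *Trace Ideals and Their Applications*, 2nd ed. American Mathematical Society.

Solomyak, M. and Verbitsky, E. (1995). On a spectral problem related to self-similar measures. *Bull. London Math. Soc.* 27, 242–248.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* 43, 1391–1428.

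Wahba, G. (1978). Improper priors, spline smoothing and the problem of guarding against model errors in regression. *J. R. Statist. Soc. B* 40, 364–372.

Wahba, G. (1983). Bayesian "confidence intervals" for the cross-validated smoothing spline. *J. R. Statist. Soc. B* 45, 133–150.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* 5, 302–305.
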